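# One Subgroup Size Suffices for Gaussian Auditing, Unless It Is One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Huang and Juba audit a classifier over halfspace subgroups by sweeping through subgroup sizes, and their efficient auditor for Gaussian features handles the single size $1/2$. We ask what an audit at one size certifies about subgroups of all other sizes. In every dimension, a classifier can be perfectly fair at size $1/2$ and have constant unfairness elsewhere. We prove that $1/2$ is the only size with this defect. Fix $\mu\ne1/2$, and suppose that every halfspace of Gaussian measure exactly $\mu$ in $\mathbb R^d$ has unfairness at most $\gamma$. Then every halfspace has unfairness at most $O(1/\log(1/\gamma))+\widetilde O(1/\sqrt d)$. The first term is optimal up to a constant, and the second up to logarithmic factors, even for deterministic classifiers. We also show how to convert a certificate of unfairness into one of any prescribed size other than $1/2$, and that a sweep is necessary if the audit is to lose only a polynomial in accuracy.

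## 1 INTRODUCTION

A subgroup fairness audit searches a class of groups for one whose acceptance rate differs from that of the population [2]. Hsu, Huang and Juba [1] observed that, among groups of one fixed size, this search is an agnostic learning problem. Their auditor for halfspace subgroups therefore tries many sizes in turn. In this work we determine how much a single one of these rounds reveals.

### 1.1 Background and Motivation

The framework of [1] examines $N+1$ equally spaced sizes in a window $[a,b]$. Moving a threshold to a nearby examined size changes the unfairness by at most $2(b-a)/N$ [1, Proposition 3.3]. This argument says nothing useful about a group whose size is far from every examined size. The issue is concrete, because the Gaussian approximation scheme of [1] examines only homogeneous halfspaces, which have size $1/2$.

**Example 1.1.** Let the features be standard Gaussian, and accept exactly those individuals whose first feature lies between its two quartiles. This rule is invariant under $\mathbf x\mapsto-\mathbf x$, so each homogeneous halfspace has the same acceptance rate as its complement. Nevertheless, the top quartile is rejected entirely.

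| subgroup | size | acceptance rate | unfairness |
|---|---|---|---|
| any homogeneous halfspace | $1/2$ | $1/2$ | $0$ |
| top quartile of the first feature | $1/4$ | $0$ | $1/8$ |

One might expect a similar example at every size. We show that, in high dimension, there is none at any other size.

### 1.2 Challenges of Auditing at One Size

Halfspaces of a given size share a threshold $t$. As $d\to\infty$, they see the degree-$k$ Hermite component of a classifier through a multiplier proportional to $H_{k-1}(t)$. The zeros of the Hermite polynomials are dense in $\mathbb R$. Thus a dense set of sizes miss some degree entirely, and many others see some degrees only very weakly. Dividing by the multipliers would require arithmetic assumptions on $t$.

Finite dimension presents a second difficulty. The limiting description has an error of order $d^{-1/2}$, and the inverse problem is only logarithmically stable. Treating this error as noise would give a bound no better than $1/\log d$.

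### 1.3 Our Contribution

Let $\Gamma_\mu(\gamma,d)$ be the worst possible halfspace unfairness of a classifier whose unfairness at size $\mu$ is at most $\gamma$. For every fixed $\mu\neq1/2$, we prove

$$
\kappa\left(\frac1{\ln(1/\gamma)}+\frac1{\sqrt d}\right)\ \le\ \Gamma_\mu(\gamma,d)\ \le\ C\left(\frac1{\ln(1/\gamma)}+\frac{(\ln d)^{B}}{\sqrt d}\right). \tag{1}
$$

Here $\kappa,C>0$ depend only on $\mu$, and $B$ is an absolute constant. In contrast, Example 1.1 gives $\Gamma_{1/2}(0,d)\ge1/8$ for all $d$.

The proof avoids arithmetic assumptions by using that classifiers are bounded. Fairness at threshold $t$ says that the Ornstein–Uhlenbeck flow of the classifier has almost no flux through $\pm t$. On $[-t,t]$, each nonconstant mode of such a flow grows like a positive power of the correlation parameter $\rho$. However, the flow of a bounded function stays bounded as $\rho\to i\infty$, so these modes must be small. At size $1/2$ the interval collapses to a point. This argument controls low degrees, and a reflection argument controls the rest. In both, we continue analytically before passing to the Gaussian limit.

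**Remark 1.2.** We also show that any $N$ sizes, audited to accuracy $\gamma$, can miss unfairness of order $1/(N\log(1/\gamma))$. Hence, to detect unfairness $\epsilon$ with $\gamma=\mathrm{poly}(\epsilon)$, the $O(1/\epsilon)$ sizes used in [1] are necessary up to a logarithm.

Section 2 gives definitions. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the consequences for auditing algorithms, and Section 6 lists what remains open.

### 1.4 Related Work

The auditing model is due to Kearns et al. [2], and the reduction through fixed sizes is from [1]. Other work concerns the running time of the underlying learning problems. This includes hardness for homogeneous halfspaces [3], faster proper learning [4], and learning with queries [5]. Our results concern what an audit certifies, and do not improve these running times. We know of no earlier comparison between sizes beyond the threshold-moving bound of [1].

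The closest mathematical work is on the sphere. The theorems of Ungar [6] and Schneider [7] show that integrals over caps or subspheres of one radius determine a function, except at a countable dense set of radii. Quantitative versions involve small denominators and Diophantine conditions [8, 9], as does observing the heat equation at a point [10]. In (1), the exceptional set is a single point and no such condition appears. Quantitative Cramér–Wold theorems use entire one-dimensional projections, either in all directions [11] or in a restricted set of directions [12]. We allow all directions but only one threshold.

Logarithmic remainders are familiar from Tauberian theory [13], and Proposition 3.4 adapts Newman's contour argument [14]. The Ornstein–Uhlenbeck semigroup at complex parameters is also classical [15].

## 2 PRELIMINARIES

Throughout, $\mathbf x\sim\mathcal N(0,\mathrm I_d)$, and $\phi,\Phi$ are the standard normal density and distribution function. For a measurable classifier $c:\mathbb R^d\to\{-1,+1\}$, put $f=\mathbf 1\{c=1\}-\Pr\{c=1\}$. Then $|f|\le1$ and $\mathbb Ef=0$.

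**Definition 2.1 (Statistical Parity Unfairness [1, 2]).** The unfairness of $c$ on a subgroup $h$ is

$$
\Pr\{h\}\,\big|\Pr\{c=1\}-\Pr\{c=1\mid h\}\big|=\big|\mathbb E[f\mathbf 1_h]\big|.
$$

Let $U_\mu(c)$ be its supremum over the class $\mathcal H_\mu$ of halfspaces of probability $\mu$. Define

$$
U(c)=\sup_\mu U_\mu(c),\qquad \Gamma_\mu(\gamma,d)=\sup\{U(c):U_\mu(c)\le\gamma\}.
$$

Taking complements gives $U_\mu=U_{1-\mu}$. We may therefore assume $\mu<1/2$, so that $\mathcal H_\mu$ consists of the sets $\{\mathbf w^\top\mathbf x>t\}$ with $\|\mathbf w\|_2=1$ and $t=\Phi^{-1}(1-\mu)>0$. The positive constants $C,\kappa$ may depend on $t$ and may change between lines.

**Definition 2.2 (Constructive Auditing [1, 2]).** A constructive $(\gamma,\gamma')$-auditor for a class of subgroups receives samples $(\mathbf x,c(\mathbf x))$. If some subgroup has unfairness at least $\gamma$, it must return one with unfairness at least $\gamma'$. If none has unfairness at least $\gamma'$, it must answer "fair". It may fail with probability $\delta$.

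Let $H_k$ be the orthonormal Hermite polynomials for $\phi$. Write $e_k=H_k\sqrt\phi$ and $\hat\psi_k=\int\psi H_k\phi$.

**Fact 2.3 (Hermite Functions [16, §5.5 and §8.22]).**

1. The $e_k$ form an orthonormal basis of $L^2(\mathbb R)$, and $(-\partial_x^2+x^2/4)e_k=(k+\frac12)e_k$. The recurrences for $e_k'$ and $xe_k$ give $\|e_k'\|_1\le C\|(1+|x|)e_k'\|_2\le C(k+1)$.
2. Uniformly on compact sets, $e_k(s)=\pi^{-1/2}k^{-1/4}\big(\cos(s\sqrt{k+1/2}-k\pi/2)+o(1)\big)$. In particular, $\int_{-t}^te_k^2\ge\kappa k^{-1/2}$ for $k\ge1$.
3. For $-1<\rho<1$, put $\sigma=\sqrt{1-\rho^2}$ and $p_\rho(x,s)=\sigma^{-1}\phi((x-\rho s)/\sigma)$. For bounded $\psi$,
$$\Psi(\rho,s):=\int\psi(x)p_\rho(x,s)\,dx=\sum_k\hat\psi_k\rho^kH_k(s).$$
Hence $\Psi(-\rho,s)=\Psi(\rho,-s)$ and $\mathcal L\Psi=\rho\,\partial_\rho\Psi$, where $\mathcal L=-\partial_s^2+s\partial_s$.

Complex powers use the principal branch.

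## 3 FROM ONE SIZE TO ALL SIZES

Fix a unit vector $\mathbf u$, and let $\mathbf v$ be a uniformly random unit vector orthogonal to it. For $-1<\rho<1$, define

$$
G(\rho)=\mathbb E_{\mathbf v,\mathbf x}\Big[f(\mathbf x)\,\mathbf 1\big\{(\rho\mathbf u+\sqrt{1-\rho^2}\,\mathbf v)^\top\mathbf x>t\big\}\Big].
$$

This is an average over members of $\mathcal H_\mu$, so $|G(\rho)|\le U_\mu(c)$.

**Theorem 3.1 (Main Reduction).** There is an absolute constant $B$, and for each $\mu\ne1/2$ there are constants $C_0,M_0$, with the following property. Suppose that $M\ge M_0$, that $\sqrt d\ge M(\ln M)^B$, and that $|G(\rho)|\le e^{-M}$ for all $\rho\in(-1,1)$. Then

$$
\big|\mathbb E[f\,\mathbf 1\{\mathbf u^\top\mathbf x>s\}]\big|\le C_0/M\qquad\text{for every }s\in\mathbb R.
$$

We prove the theorem at the end of the section, and assume its hypotheses until then. Put

$$
\ell=\ln M,\qquad \epsilon=\frac1{M\ell^{B}}.
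$$

We choose $B$ first and then take $M_0$ sufficiently large. In particular, $d^{-1/2}\le\epsilon$ and $M^{-1.05}\le\epsilon$. The symbol $\Lambda$ denotes a quantity bounded by $\ell^{O(1)}$, and $K^{O(1)}$ may include a factor depending on $t$. All these $O(1)$ exponents are absolute and independent of $B$.

Let $x=\mathbf u^\top\mathbf x$, $R=\|\mathbf x-x\mathbf u\|_2$ and $n=d-1$. The variables $x$ and $R$ are independent. Define

$$
\psi(x)=\mathbb E[f\mid x],\qquad g=\psi\sqrt\phi,\qquad g_R=\mathbb E[f\mid x,R]\sqrt\phi,\qquad S=\sup_{I\text{ interval}}\Big|\int_Ig\Big|.
$$

Both $|g|$ and $|g_R|$ are at most $\sqrt\phi$, so $S$ is finite. Our goal is $S\le C/M$.

Given $\mathbf x$, the variable $\mathbf v^\top\mathbf x$ has density

$$
\theta_R(y)=\frac{b_n}{R}\Big(1-\frac{y^2}{R^2}\Big)^{(n-3)/2}\quad(|y|<R),\qquad b_n=\sqrt{\frac n{2\pi}}\,\big(1+O(1/n)\big).
$$

This density and its distribution function $\Theta_R$ extend analytically to the disc $|y|<R$. By symmetry,

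$$
G(\rho)=\mathbb E[f\,\Theta_R(y)],\qquad y=\frac{\rho x-t}{\sqrt{1-\rho^2}}. \tag{2}
$$

**Lemma 3.2.** The event $\mathcal R=\{|R^2-n|\le n/2\}$ has probability at least $1-e^{-M}$. On this event, write $\theta_R(y)=\phi(y)(1+D_R(y^2))$. There is a function $W=W(R)$ with $\mathbb EW\le C$ such that, for complex $|z|\le\sqrt n$,

$$
|D_R(z)|\le \frac{W(1+|z|)}{\sqrt n},\qquad |D_R'(z)|\le \frac W{\sqrt n}.
$$

*Proof.* Put $\xi=|R^2-n|/\sqrt n$ and $F=\ln(1+D_R)$. The formula for $\theta_R$ gives $|F(0)|\le C(1+\xi)/\sqrt n$ and

$$
|F'(z)|=\left|\frac{R^2-z-n+3}{2(R^2-z)}\right|\le\frac{C(1+\xi)}{\sqrt n}.
$$

Since $|e^F-1|\le|F|e^{|F|}$, both estimates hold with $W=Ce^{C\xi}$. The chi-square bound $\mathbb Ee^{s(R^2-n)}\le e^{2ns^2}$, valid for $|s|\le1/4$, gives $\mathbb EW\le C$ and $\Pr\{\mathcal R^c\}\le2e^{-n/32}\le e^{-M}$. ∎

### 3.1 Low Degrees

The following bound holds even when $H_{k-1}(t)=0$.

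**Proposition 3.3.** If $3\le K\le\ell^{B/2}$, then $|\hat\psi_k|\le K^{O(1)}\epsilon$ for all $k\le K$.

*Proof.* Write $\rho=a+ib$, $\langle\rho\rangle=(1+|\rho|^2)^{1/2}$ and $\sigma^2=1-\rho^2$. We work on the star-shaped region

$$
\Omega=\Big\{a^2\le\big(1-\tfrac1{2K}\big)^2+b^2\tan^2\tfrac\pi5\Big\}.
$$

*Step 1: the flow is bounded on $\Omega$.* On this region,

$$
\operatorname{Re}\sigma^2\ge\frac1{2K}+\frac{b^2}3\ge\frac{\langle\rho\rangle^2}{4K},\qquad |\sigma^2|\le\langle\rho\rangle^2 .
$$

For $|s|\le t$, consider the real quadratic $x\mapsto\operatorname{Re}[(x-\rho s)^2/\sigma^2]$. Its leading coefficient is at least $1/(4K\langle\rho\rangle^2)$. Its minimum is $-s^2b^2/\operatorname{Re}\sigma^2\ge-3t^2$, attained at a point of magnitude at most $CK\langle\rho\rangle$. Therefore

$$
\int|x|^j\,|p_\rho(x,s)|\,dx\le K^{O(1)}\langle\rho\rangle^j\qquad(0\le j\le4). \tag{3}
$$

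We have $\partial_sp_\rho=\rho(x-\rho s)\sigma^{-2}p_\rho$. It follows that $\Psi,\partial_s\Psi,\partial_s^2\Psi$ are analytic in $\rho$ and bounded by $K^{O(1)}$ on $\Omega\times[-t,t]$. The differential equation and symmetry in Fact 2.3 persist by analytic continuation.

Define $G_\infty$ on $\Omega$ by $G_\infty(0)=0$ and

$$
G_\infty'(\rho)=\frac{\phi(t)}\rho\,\partial_s\Psi(\rho,t)=\phi(t)\int\psi(x)\,\frac{x-\rho t}{\sigma^2}\,p_\rho(x,t)\,dx. \tag{4}
$$

*Step 2: $G_\infty$ is small on a vertical strip.* With $y$ as in (2), let

$$
G_1(\rho)=\mathbb E\big[f\,\mathbf 1_{\mathcal R}\,\mathbf 1\{x^2\le2M\}\,\Theta_R(y)\big].
$$

For $\rho\in\Omega$ we have $|y|^2\le4K(x^2+t^2)$, which is at most $\sqrt n$ when $x^2\le2M$. Thus $G_1$ is analytic on $\Omega$. For real $\rho\in\Omega$, comparison with (2) gives $|G_1(\rho)|\le3e^{-M}$.

Direct calculation gives

$$
\phi(x)\phi(y)\,\partial_\rho y=\phi(t)\,\frac{x-\rho t}{\sigma^2}\,p_\rho(x,t).
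$$

Hence $G_1'$ differs from (4) only through the factor $1+D_R(y^2)$ and the two indicators. Apply Lemma 3.2, estimate (3), and the inequality $\mathbf 1\{x^2>2M\}\le(x^2/M)^{1.05}$. We obtain

$$
|G_1'|\le K^{O(1)}\langle\rho\rangle^{-1},\qquad |G_1'-G_\infty'|\le K^{O(1)}\epsilon\langle\rho\rangle^{1.1}.
$$

Integrating from $0$ yields

$$
|G_1|\le K^{O(1)}(1+\ln\langle\rho\rangle),\qquad |G_1-G_\infty|\le K^{O(1)}\epsilon\langle\rho\rangle^{2.1}. \tag{5}
$$

Put $c_0=(1-\frac1{2K})/\sin\frac\pi5$. The map $\rho=c_0\sin w$ sends the half-strip $\{|\operatorname{Re}w|\le\pi/5,\ \operatorname{Im}w\ge0\}$ into $\Omega$. On this half-strip, the function

$$
\frac{G_1(c_0\sin w)}{w+i}\,\exp\big(Me^{5iw/2}\big)
$$

is analytic and bounded. Its modulus is at most $3$ on the base. On the vertical sides the exponential has modulus one, so (5) gives the bound $K^{O(1)}$. By the maximum principle, this bound holds throughout.

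Every $\rho$ with $|a|\le1-1/K$ and $b\ge0$ comes from a point $w$ with $|\operatorname{Re}w|\le\frac\pi5-\frac1{4K}$ and $e^{\operatorname{Im}w}\le3\langle\rho\rangle$. At that point, $\operatorname{Re}e^{5iw/2}\ge\kappa/(K\langle\rho\rangle^{2.5})$. Now use $e^{-v}\le Cv^{-1.05}$, conjugate symmetry and (5). Since $2.5\cdot1.05<2.7$, we conclude that

$$
|G_\infty(\rho)|\le K^{O(1)}\epsilon\,\langle\rho\rangle^{2.7}\qquad\text{for }|\operatorname{Re}\rho|\le1-1/K. \tag{6}
$$

*Step 3: recovering the coefficients.* We have $\hat\psi_0=0$ and $G_\infty'(\rho)=\phi(t)(\hat\psi_1+\sqrt2\,t\hat\psi_2\rho+\cdots)$. Since $t>0$, Cauchy's estimate and (6) settle $k\le2$.

Let $3\le k\le K$. For complex $\nu$ with $|\nu-k|\le1/4$, define

$$
V_\nu(s)=\frac1{2\pi i}\int_{\operatorname{Re}\rho=1-1/K}\Psi(\rho,s)\,\rho^{-\nu-1}\,d\rho\qquad(|s|\le t),
$$

with the line oriented upward. On this line, $|\rho^{-\nu-1}|\le C\langle\rho\rangle^{-3.75}$. By Step 1, $V_\nu$ is analytic in $\nu$, and integration by parts gives $\mathcal LV_\nu=\nu V_\nu$. By (4) and another integration by parts,

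$$
V_\nu'(t)=\frac{\nu}{2\pi i\,\phi(t)}\int G_\infty(\rho)\rho^{-\nu-1}\,d\rho .
$$

The corresponding formula at $-t$ has $-G_\infty(-\rho)$ in the integrand. Thus (6) implies $|V_\nu'(\pm t)|\le K^{O(1)}\epsilon$.

With Neumann boundary conditions, $\mathcal L$ is self-adjoint on $L^2([-t,t],\phi)$. By the min–max principle, its $j$-th eigenvalue is at least $\kappa j^2$, for $j=0,1,\dots$. So at most $C\sqrt K$ eigenvalues lie below $K+1$. Consequently, some circle centered at $k$, of radius between $1/8$ and $1/4$, has distance at least $\kappa/\sqrt K$ from the spectrum.

For $\nu$ on this circle, let $q$ be the quadratic polynomial with $q(0)=0$ and $q'(\pm t)=V_\nu'(\pm t)$. Then $V_\nu-q$ satisfies the Neumann conditions, and

$$
(\mathcal L-\nu)(V_\nu-q)=-(\mathcal L-\nu)q.
$$

The resolvent bound gives $\|V_\nu\|_{L^2([-t,t],\phi)}\le K^{O(1)}\epsilon$. Averaging over the circle gives the same bound for $V_k$.

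Finally, apply the residue theorem between the lines $\operatorname{Re}\rho=\pm(1-1/K)$. By the symmetry of $\Psi$,

$$
V_k(s)+(-1)^kV_k(-s)=\hat\psi_kH_k(s).
$$

Fact 2.3(2) completes the proof. ∎

### 3.2 Reflection at the Audited Threshold

Next we show that $g$ is nearly symmetric about $t$, in an integrated sense.

**Proposition 3.4.** Let $I(r)=\int_{t-r}^{t+r}(x-t)g(x)\,dx$. If $B$ is sufficiently large, then for every $r\ge t$,

$$
|I(r)|\le\frac CM\,e^{-r^2/64}+\frac C{\ell^2}\Big(S+\frac1M\Big).
$$

*Proof.* It suffices to treat $t\le r\le\ell/2$, because $|I(r)-I(\ell/2)|\le Ce^{-\kappa\ell^2}$ for larger $r$. Put $\mathcal X=[t-\ell,t+\ell]$ and

$$
\lambda=\frac{1+\rho}{1-\rho},\qquad\alpha(x)=\frac{(x-t)^2}8,\qquad\beta(x)=\frac{(x+t)^2}8,\qquad\alpha_0=\frac{r^2}8.
$$

The quantity $y$ in (2) becomes

$$
y=\frac{\lambda(x-t)-(x+t)}{2\sqrt\lambda},\qquad\frac{y^2}2=\lambda\alpha+\frac\beta\lambda-\frac{x^2-t^2}4.
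$$

*Step 1: analytic continuation.* Define

$$
P(\lambda)=\mathbb E\Big[f\,\mathbf 1_{\mathcal R}\big(\mathbf 1\{x\in\mathcal X\}\Theta_R(y)+\mathbf 1\{x>t+\ell\}\big)\Big].
$$

For real $\lambda>0$, let $Y=(\rho\mathbf u+\sqrt{1-\rho^2}\mathbf v)^\top\mathbf x$. Before averaging over $\mathbf v$, the integrands of $P(\lambda)$ and $G(\rho)$ agree unless $\mathcal R$ fails or $|x-Y|>\ell$. Since $x-Y\sim\mathcal N(0,4/(1+\lambda))$,

$$
|P(\lambda)|\le2e^{-M}+e^{-\lambda\ell^2/8}. \tag{7}
$$

Now let $\operatorname{Re}\lambda\ge\ell^{-2}$ and $|\lambda|\le M$. For $x\in\mathcal X$ we have $|y|^2\le\Lambda|\lambda|\le\sqrt n$, so $P$ is analytic on this region. Differentiation shows that $J(\lambda):=4\sqrt{2\pi\lambda/\phi(t)}\,P'(\lambda)$ satisfies

$$
J(\lambda)=\mathbb E_R\Big[\mathbf 1_{\mathcal R}\int_{\mathcal X}g_R(x)\,e^{-\lambda\alpha(x)}\,m(\lambda,x)\,\big(1+D_R(y^2)\big)\,dx\Big], \tag{8}
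$$

where

$$
m(\lambda,x)=\Big(x-t+\frac{x+t}\lambda\Big)e^{-\beta(x)/\lambda}.
$$

In particular $|P'|\le\Lambda$, and hence $|P|\le M^2$, on the region.

Let $T=M/(30(\alpha_0+1))$, so that $M/\ell^2\le T\le M/30$. The polynomial $q(z)=z(1+iz)^2$ satisfies

$$
\operatorname{Re}q(a+ib)=a(1-4b-a^2+3b^2).
$$

Consider the quarter disc $|z|\le1$, $a,b\ge0$. This real part is at most $a$ on the real side, and is nonpositive on the rest of the boundary. It is at least $a/3$ when $|z|\le1/8$.

By (7) and $10T\ell^2/8\ge M$, the function $P(\ell^{-2}+10Tz)e^{Mq(z)}$ has modulus at most $M^2$ on the boundary, and therefore inside. Together with conjugate symmetry, this gives

$$
|P(\ell^{-2}+\zeta)|\le M^2e^{-(\alpha_0+1)\operatorname{Re}\zeta}\qquad(\operatorname{Re}\zeta\ge0,\ |\zeta|\le5T/4).
$$

Put $\lambda_0=2\ell^{-2}$. By Cauchy's estimate, $|P'(\lambda_0+\zeta)|$ obeys $\ell^2$ times this bound for $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le T$. Following Newman [14], consider

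$$
Z=\frac1{2\pi i}\int_{\lambda_0-iT}^{\lambda_0+iT}J(\lambda)\,e^{\lambda\alpha_0}\Big(1+\frac{(\lambda-\lambda_0)^2}{T^2}\Big)^4\frac{d\lambda}\lambda .
$$

Move the path to the right semicircle $\lambda=\lambda_0+\zeta$, $|\zeta|=T$. There the fourth power has modulus $(2\operatorname{Re}\zeta/T)^4$. Since $a^4e^{-a}$ is bounded for $a\geq 0$,

$$
|Z|\le\Lambda M^2\cdot T^{-1/2}\cdot T^{-4}\cdot T\le\epsilon. \tag{9}
$$

*Step 2: evaluating $Z$ on the segment.* Write $\lambda=\lambda_0+i\omega$ and $\Delta(x)=\alpha_0-\alpha(x)$. Note that $\lambda_0|\Delta|\le1$ on $\mathcal X$. For an amplitude $A(\lambda,x)$, define

$$
\mathcal F[A](x)=\frac1{2\pi}\int_{-T}^Te^{\lambda\Delta(x)}A(\lambda,x)\Big(1-\frac{\omega^2}{T^2}\Big)^4d\omega.
$$

Suppose that, for every $x\in\mathcal X$, the supremum and the total variation of $A$ in $\omega$ are at most $\eta$. The trivial bound and integration by parts give $|\mathcal F[A]|\le C\eta\min(T,1/|\Delta|)$. Since $|\Delta(x)|\ge\frac t8\big|r-|x-t|\big|$, it follows that

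$$
\|\mathcal F[A]\|_{L^1(\mathcal X)}\le\Lambda\eta. \tag{10}
$$

By (8), $Z=\mathbb E_R\big[\mathbf 1_{\mathcal R}\int_{\mathcal X}g_R\,\mathcal F[A_1+A_2+A_3]\big]$, where

$$
A_1=\frac{x-t}\lambda,\qquad A_2=\frac{m-(x-t)}\lambda,\qquad A_3=\frac{m\,D_R(y^2)}\lambda.
$$

View $m-(x-t)$ as a function of $x\in\mathcal X$ and $\upsilon=1/\lambda$, where $\operatorname{Re}\upsilon\ge0$ and $|\upsilon|\le\ell^2$. It vanishes at $\upsilon=0$, and its partial derivatives of bounded order are at most $\Lambda$. Therefore, for $j\le6$,

$$
|\partial_x^jA_2|\le\Lambda|\lambda|^{-2},\qquad|\partial_\lambda\partial_x^jA_2|\le\Lambda|\lambda|^{-3}. \tag{11}
$$

We also have $|m|\le\Lambda$, $|\partial_\lambda m|\le\Lambda|\lambda|^{-2}$ and $|\partial_\lambda(y^2)|\le\Lambda$. Lemma 3.2 now gives $|A_3|\le W\Lambda\epsilon$ and $|\partial_\lambda A_3|\le W\Lambda\epsilon/|\lambda|$. By (10), the term $A_3$ contributes at most $\Lambda\epsilon$ to $Z$.

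The functions $\mathcal F[A_1]$ and $\mathcal F[A_2]$ do not depend on $R$ and are bounded by $\Lambda$. In their contributions, we may thus replace $\mathbb E_R[\mathbf 1_{\mathcal R}g_R]$ by $g$, at a cost of at most $\epsilon$.

*Step 3: $A_1$ contributes $I(r)$.* Let $k_T(v)=\frac1{2\pi}\int_{-T}^Te^{i\omega v}(1-\omega^2/T^2)^4d\omega$. This kernel is even, has integral one, and satisfies $|k_T(v)|\le CT(1+T|v|)^{-5}$. Writing $1/\lambda=\int_0^\infty e^{-\lambda\tau}d\tau$, we get

$$
\mathcal F[1/\lambda]=\int_{-\infty}^{\Delta}e^{\lambda_0v}k_T(v)\,dv=\mathbf 1\{\Delta>0\}+O\big((1+T|\Delta|)^{-4}+T^{-2}\big).
$$

For $\Delta>0$, the last step uses evenness to replace $e^{\lambda_0v}$ by $\cosh(\lambda_0v)$ on $|v|<\Delta$.

The indicator contributes exactly $I(r)$. To bound the error, note that where $|x-t|\ge r/2$, we have $|g|\le Ce^{-r^2/32}$ and $|x-t|\,dx=4|d\Delta|$. Where $|x-t|<r/2$, we have $\Delta\ge3t^2/32$. Hence

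$$
\Big|\int_{\mathcal X}g\,\mathcal F[A_1]-I(r)\Big|\le\frac{Ce^{-r^2/32}}T+\frac C{T^2}\le\frac CMe^{-r^2/64}+\epsilon. \tag{12}
$$

*Step 4: $A_2$ contributes little.* Let $Q$ be a power of $\ell$ to be chosen, and let $K=Q^7$. Split $\mathcal F[A_2]=\chi_0+\chi_1$ according to whether $|\omega|\le Q$ or $|\omega|>Q$.

By (11), $|\chi_1|\le\Lambda/Q$. Its derivative is $\mathcal F[(\partial_xA_2-\lambda\alpha'A_2)\mathbf 1\{|\omega|>Q\}]$, so (10) and (11) give $\|\chi_1'\|_{L^1(\mathcal X)}\le\Lambda/Q$. Integrating by parts,

$$
\Big|\int_{\mathcal X}g\chi_1\Big|\le\frac{\Lambda S}Q.
$$

For the other part, (11) gives $|\chi_0^{(j)}|\le\Lambda Q^j$ for $j\le6$. Multiply $\chi_0$ by a smooth cutoff supported in $\mathcal X$ and equal to one for $|x-t|\le\ell-1$. Call the result $\chi$. This changes the integral against $g$ by at most $\epsilon$.

Applying $-\partial_x^2+x^2/4$ three times shows that $|\langle\chi,e_k\rangle|\le\Lambda Q^6(k+1)^{-3}$. Also, $|\hat\psi_k|=|\langle g,e_k\rangle|\le S\|e_k'\|_1\le CS(k+1)$. Use this last bound for $k>K$, and Proposition 3.3 for $k\le K$. Parseval's identity gives

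$$
\Big|\int g\chi\Big|\le\Lambda Q^6\Big(K^{O(1)}\epsilon+\frac SK\Big).
$$

Thus $A_2$ contributes at most $\Lambda S/Q+\Lambda Q^{O(1)}\epsilon$. Choose $Q$ so that the first term is at most $S/\ell^2$. Then choose $B$ so that $K\le\ell^{B/2}$ and all the errors proportional to $\epsilon$ sum to at most $1/(M\ell^2)$. Combining this with (9) and (12) proves the proposition. ∎

Alternating reflections at $t$ and $-t$ carry any threshold into the Gaussian tail, where $g$ is negligible.

*Proof of Theorem 3.1.* For $s\ge0$, let $F_\pm(s)=\int_s^\infty g(\pm x)\,dx$, and put $r=s+t$. Since $I'(r)=r(g(t+r)-g(t-r))$ almost everywhere,

$$
F_+(s+2t)-F_-(s)=\int_r^\infty\frac{I'(v)}v\,dv=-\frac{I(r)}r+\int_r^\infty\frac{I(v)}{v^2}\,dv .
$$

Replacing $\mathbf u$ by $-\mathbf u$ preserves the hypotheses and $S$, and exchanges $F_+$ with $F_-$. Hence Proposition 3.4 gives, for both choices of sign,

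$$
|F_\mp(s)-F_\pm(s+2t)|\le\frac CMe^{-s^2/64}+\frac C{\ell^2}\Big(S+\frac1M\Big).
$$

Apply this inequality $\lceil\ell/(2t)\rceil$ times. The Gaussian factors have bounded sum, and the final tail is at most $Ce^{-\ell^2/4}\le1/M$. Every interval integral of $g$ is a signed sum of at most four tails, so

$$
S\le\frac CM+\frac C\ell\Big(S+\frac1M\Big).
$$

For large $M_0$, this implies $S\le C/M$.

For $s\ge0$, the function $\sqrt\phi$ decreases on $[s,\infty)$. Therefore $|\int_s^\infty\psi\phi|=|\int_s^\infty g\sqrt\phi|\le S$. For $s<0$, apply the same argument to the complementary half-line and use $\mathbb Ef=0$. ∎

**Remark 3.5.** The proof uses only $|f|\le1$ and $\mathbb Ef=0$. It therefore also applies to randomized classifiers and to any other bounded, centered residual.

## 4 The Limits of Fixed-Size Auditing Under Gaussian Data

We give one construction for each term of (1). The first hides unfairness between the examined thresholds.

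**Theorem 4.1.** Let $d\ge1$, $0<\gamma\le1/2$, $x_0\ge0$ and $0<r\le1/(1+x_0)$. There is a deterministic classifier $c$ with

$$
U(c)\ge\frac{\kappa_0\,r\,\phi(x_0+1)}{\ln(1/\gamma)},
$$

where $\kappa_0>0$ is absolute, whose unfairness is at most $\gamma$ on every halfspace $\{\mathbf w^\top\mathbf x>\tau\}$ with $\|\mathbf w\|_2=1$ and $\big||\tau|-x_0\big|\ge5r$.

*Proof.* Put $j=\lceil\log_2(14/\gamma)\rceil$. Let $s_j$ be the sign of the degree-$j$ Chebyshev polynomial of the second kind. It is orthogonal on $[-1,1]$ to all polynomials of degree less than $j$, and has $j+1$ intervals of constant sign [17, Chapter 3]. Define $\psi$ by

$$
\psi(x)\phi(x)=\phi(x_0+1)\,s_j\Big(\frac{x-x_0}r\Big)\mathbf 1\{|x-x_0|\le r\}.
$$

Then $|\psi|\le1$ and $\int\psi\phi=0$. One interval of constant sign has length at least $2r/(j+1)$. Hence the integral of $\psi\phi$ over some half-line has magnitude at least $r\phi(x_0+1)/(j+1)$.

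Take a halfspace as in the statement, and put $\rho=\mathbf w_1$. If $|\rho|=1$, its indicator is constant on the support of $\psi$, so its inner product with $\psi(\mathbf x_1)$ is zero. Otherwise, the inner product is $\int\psi\phi\,\Phi(y)\,dx$, with $y=(\rho x-\tau)/\sqrt{1-\rho^2}$. Consider complex $x$ with $|x-x_0|\le2r$.

- If $\sqrt{1-\rho^2}\ge r$, then $|\operatorname{Im}y|\le2$.
- Otherwise $1-|\rho|\le r^2$, so $|\rho x_0-\tau|\ge4r$. Then $|\operatorname{Im}y|\le|\operatorname{Re}y|$.

In both cases, $\Phi(a+ib)=\Phi(a)+i\int_0^b\phi(a+iv)\,dv$ gives $|\Phi(y)|\le7$. By Cauchy's estimates, $\Phi(y)$ is within $14\cdot2^{-j}\le\gamma$ of its degree-$(j-1)$ Taylor polynomial on $|x-x_0|\le r$. The inner product therefore has magnitude at most $\gamma$.

It remains to round $\psi$. Partition $\mathbb R$ into intervals of Gaussian mass at most $\iota$. On each interval, choose $c(\mathbf x_1)\in\{-1,+1\}$ to have the same Gaussian integral as $\psi$. Then $f=c/2$, and the integrals of $f$ and $\psi/2$ differ by at most $\iota$ on every half-line. Conditioning on the other coordinates gives the same bound on every halfspace. Taking $\iota$ small proves the theorem. ∎

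**Corollary 4.2 (many sizes).** For any $N$ sizes, some classifier has $U_\mu(c)\le\gamma$ at all of them and $U(c)=\Omega(1/(N\ln(1/\gamma)))$. For any window $[a,b]\subset(0,1)$, some classifier has $U_\mu(c)\le\gamma$ throughout the window and $U(c)=\Omega_{a,b}(1/\ln(1/\gamma))$.

*Proof.* The absolute values of $N$ thresholds leave a gap of length at least $1/(N+1)$ in $[0,1]$. Take $x_0$ to be its midpoint and $r=1/(10(N+1))$. For a window, let $x_0$ exceed all the absolute thresholds by at least $5$, and take $r=1/(1+x_0)$. ∎

The second construction passes the audit exactly, by cancelling spheres of different radii against each other.

**Theorem 4.3.** For every $\mu\ne1/2$ and $d\ge2$, there is a deterministic classifier with $U_\mu(c)=0$ and $U(c)\ge\kappa/\sqrt d$.

*Proof.* In this proof, let $R=\|\mathbf x\|_2$ and $\bar{\mathbf x}=\mathbf x/R$, and let $F$ be the distribution function of $R$. The map $R\mapsto R^*=F^{-1}(1-F(R))$ is a measure-preserving involution. Put

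$$
p(r)=\Pr\{r\bar{\mathbf x}_1>t\},\qquad \varepsilon=\operatorname{sgn}(R^*-R),\qquad\Delta=\varepsilon\,\big(p(R^*)-p(R)\big)\ge0.
$$

Let $\sigma=+1$ when $|F(R)-\frac12|\le\tau$, and $\sigma=-1$ otherwise. By continuity, we can choose $\tau$ so that $\mathbb E[\sigma\Delta]=0$. The involution preserves $\sigma$ and negates $\varepsilon$. Hence

$$
\mathbb E[\sigma\varepsilon]=0,\qquad\mathbb E[\sigma\varepsilon\,p(R^*)]=-\mathbb E[\sigma\varepsilon\,p(R)]=\tfrac12\mathbb E[\sigma\Delta]=0. \tag{13}
$$

Define

$$
c(\mathbf x)=\sigma\varepsilon\,\big(2\cdot\mathbf 1\{\sigma R^*\bar{\mathbf x}_1>t\}-1\big).
$$

By (13), $\mathbb Ec=0$. For $h=\{\mathbf w^\top\mathbf x>t\}\in\mathcal H_\mu$, (13) also gives

$$
\mathbb E[c\mathbf 1_h]=2\,\mathbb E_R\Big[\sigma\varepsilon\Pr_{\bar{\mathbf x}}\big\{\sigma\bar{\mathbf x}_1>t/R^*,\ \mathbf w^\top\bar{\mathbf x}>t/R\big\}\Big].
$$

Some orthogonal map exchanges $\sigma\mathbf e_1$ and $\mathbf w$, so the inner probability is symmetric in $R$ and $R^*$. The expectation therefore vanishes, and $U_\mu(c)=0$.

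Since $t>0$, we have $\mathbb E[c\operatorname{sgn}\mathbf x_1]=2\mathbb E[\varepsilon p(R^*)]=\mathbb E\Delta$. Thus $\{\mathbf x_1>0\}$ has unfairness $\mathbb E\Delta/4$, which is positive for every $d$.

Let $r_1<r_2$ be the quartiles of $R$. Then $\mathbb E\Delta\ge(p(r_2)-p(r_1))/2$. As $d\to\infty$, we have $r_i=\sqrt d+O(1)$, and $r_2-r_1$ tends to a positive constant. So $p(r_2)-p(r_1)$ is the probability that $\sqrt d\,\bar{\mathbf x}_1$ lies in an interval of length $\Theta(d^{-1/2})$ near $t$. The density of this variable converges to $\phi$ locally uniformly, which gives $\mathbb E\Delta\ge\kappa/\sqrt d$. ∎

**Corollary 4.4 (one size).** The bounds (1) hold for all $\mu\ne1/2$, $d\ge3$ and $0\le\gamma\le1/2$, where $1/\ln(1/0)$ is read as $0$.

*Proof.* Let $M=\min\{\ln(1/\gamma),\ \sqrt d/(\ln d)^B\}$. If $M\ge M_0$, apply Theorem 3.1 in every direction. Otherwise, $U(c)\le1\le M_0/M$. The lower bound follows from Theorem 4.3 and Corollary 4.2 with $N=1$. ∎

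## 5 AUDITING VIA ONE SUBGROUP SIZE UNDER GAUSSIAN DISTRIBUTION

Fix $\mu\ne1/2$ and $\gamma\in(0,1)$. Put

$$
M=\max\{M_0,\,2C_0/\gamma\},\qquad \eta=e^{-M}=e^{-O(1/\gamma)}.
$$

Throughout this section, assume $\sqrt d\ge M(\ln M)^B$, which requires only $d\ge\widetilde\Omega(1/\gamma^2)$. Theorem 3.1 uses an explicit family of halfspaces, so we can search that family at random.

> **Algorithm 1: Resizing a Certificate**
>
> **Input:** a unit vector $\mathbf u$, parameters $\mu,\gamma,\delta$, and samples $(\mathbf x,c(\mathbf x))$.
>
> 1. Draw $N=\lceil8\eta^{-2}\ln(2/\delta)\rceil$ independent pairs $(\vartheta,\mathbf v)$, with $\vartheta$ uniform in $[0,\pi]$ and $\mathbf v$ a uniform unit vector orthogonal to $\mathbf u$.
> 2. For each pair, form the member of $\mathcal H_\mu$ with normal $\mathbf u\cos\vartheta+\mathbf v\sin\vartheta$.
> 3. Estimate the unfairness of every candidate within $\eta/16$, with total failure probability $\delta/2$.
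> 4. Return a candidate with the largest estimate.

**Theorem 5.1 (Resizing).** Suppose some halfspace with normal $\mathbf u$ has unfairness at least $\gamma$. With probability at least $1-\delta$, Algorithm 1 returns a halfspace of size $\mu$ with unfairness at least $\eta/8$. It uses $d\,e^{O(1/\gamma)}\log^2(2/\delta)$ samples and arithmetic operations.

*Proof.* Since $\gamma>C_0/M$, Theorem 3.1 implies $|G(\rho)|>\eta$ for some $\rho$. Two Gaussian halfspaces with the same threshold, whose normals form an angle $\vartheta$, disagree with probability at most $\vartheta/\pi$. Hence $|G(\cos\vartheta)|\ge\eta/2$ with probability at least $\eta/2$ over $\vartheta$.

Unfairness is at most one. So, for each such $\vartheta$, the candidate has unfairness at least $\eta/4$ with probability at least $\eta/4$ over $\mathbf v$. It follows that some candidate reaches $\eta/4$, except with probability $\delta/2$. By Hoeffding's inequality, $O(\eta^{-2}\log(N/\delta))$ samples suffice for Step 3. Selection by the estimates loses at most $\eta/8$. ∎

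**Corollary 5.2 (Auditing Without a Sweep).** Every constructive $(\eta,\eta/2)$-auditor for $\mathcal H_\mu$ is a constructive $(\gamma,\eta/2)$-auditor for all halfspaces. Conversely, for sufficiently small $\gamma$, any constructive $(\gamma,\gamma')$-auditor for all halfspaces whose certificates lie in $\mathcal H_\mu$ has $\gamma'\le e^{-\Omega(1/\gamma)}$.

*Proof.* If $U(c)\ge\gamma$, then $U_\mu(c)>\eta$ by Theorem 3.1, so the auditor returns a certificate. If no halfspace has unfairness at least $\eta/2$, then no member of $\mathcal H_\mu$ does, so it answers "fair". For the converse, Corollary 4.2 supplies a classifier with $U(c)>\gamma$ and $U_\mu(c)\le e^{-\Omega(1/\gamma)}$. ∎

## 6 FUTURE WORK

Our bounds leave a polylogarithmic gap in the dimension term. We expect that $\Gamma_\mu(0,d)=\Theta(d^{-1/2})$, but have not proved it. We have also not tracked the dependence of the constants on $\mu$, which would describe how the guarantee is lost as $\mu\to1/2$.

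It would be useful to know whether the $1/(N\log(1/\gamma))$ term of Corollary 4.2 is attained by well-placed sizes as $N$ grows. Finally, our proof relies on the Ornstein–Uhlenbeck flow, and we do not know which sizes are exceptional for other log-concave distributions.
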